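# Replica Exchange Stochastic Gradient MCMC Converges Uniformly in the Swapping Intensity

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica exchange stochastic gradient Langevin dynamics (reSGLD) samples multimodal distributions by letting a cold and a hot chain trade places. In practice a swap is attempted at every iteration, so the swapping intensity $r$ equals the inverse learning rate $1/\eta$. However, the convergence theorem of Deng et al. (2020) is uninformative in this regime: its error grows with $r$ and with time, and its acceleration is not quantified. In this paper we prove, under the same conditions on the energy, one bound for all times and all $1\le r\le1/\eta$. It holds in a weighted total variation distance that controls the squared 2-Wasserstein distance. Up to a factor $\log(1/\eta)$, the error is linear in $\eta$ and in the bias of a single acceptance probability relative to a non-degenerate exact rule. This bias may depend on the whole past. In fixed dimension, the rate and all constants depend polynomially on the low temperature. For the adaptive algorithm with Gaussian energy noise, we also determine the bias caused by the correction factor, up to the same logarithm.

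## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) makes posterior sampling affordable on large datasets (Welling and Teh, 2011) and has guarantees for non-convex energies (Raginsky et al., 2017). Its numerical error is now well understood (Li and Wang, 2025; Paulin and Whalley, 2026; Pedrotti and Whalley, 2026). Its speed remains a problem, because energy barriers make the log-Sobolev constant $c_{\rm LS}$ exponentially large in the inverse temperature (Menz and Schlichting, 2014).

Replica exchange addresses this by adding a hotter chain and swapping the two. More frequent swaps improve convergence (Dupuis et al., 2012; Chen et al., 2019), and quantitative spectral gaps are known for several exact tempering schemes (Dong and Tong, 2020; Menz et al., 2022; Son, 2026; Rudzis, 2026). Deng et al. (2020) introduced the mini-batch version, reSGLD. For the law $\mu_k$ of its $k$-th iterate, their main theorem states
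$$
\mathcal W_2(\mu_k,\pi)\le D_0e^{-k\eta(1+\delta_S)/c_{\rm LS}}+\tilde{\mathcal O}\Big(\eta^{1/2}+\max_i\|\phi_i\|_{L^2}+\max_i\|\psi_i\|_{L^2}^{1/2}\Big).\tag{1}
$$
Here $\phi_i$ and $\psi_i$ are the errors in the gradient and in the swapping rate. No quantitative lower bound on the acceleration $\delta_S$ is given.

The difficulty is that frequent inexact swaps make frequent errors. The proof of (1) bounds the squared error by an expression that contains $r(\eta+\max_i\|\psi_i\|_{L^2})$ and grows at least exponentially with $k\eta$. At the default setting $r\eta=1$, this does not vanish as $\eta\to0$, even without noise. Deng et al. (2021) reduced the growth in time to a polynomial for a variance-reduced algorithm. Zheng et al. (2024) treated a reflected algorithm in $\mathcal W_1$, with a swap term of order $\eta^{-1/4}\|\psi\|_{L^2}^{1/2}$. General perturbation bounds (Rudolf and Schweizer, 2018) multiply the one-step error by the mixing time, which again costs a factor $r$. Averaging theorems for fast switching (Sun and Xie, 2023) concern prescribed rates rather than errors that depend on the past.

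In this paper we show that swap errors do not accumulate with the intensity, because a wrong decision is forgotten after a time of order $1/r$. There are three main contributions:

1. We prove a bound for reSGLD that is uniform in time and in $1\le r\le1/\eta$. Only the conditional bias of the acceptance probability enters, so adaptive corrections are covered.

2. We replace the rate in (1) by an explicit rate of order $\tau_1^{1+d/2}$, where $\tau_1$ is the low temperature. The constants multiplying the errors are also polynomial in $1/\tau_1$, for every smooth dissipative energy.

3. We prove upper and lower bounds, matching up to a logarithm, for the bias caused by the correction factor of the adaptive algorithm. They include the case $r\eta=1$.

## 2 Preliminaries

We keep the conditions that Deng et al. (2020) place on the energy $U:\mathbb R^d\to\mathbb R$.

**Assumption 1 (Smoothness and dissipativity).** The gradient $\nabla U$ is $L$-Lipschitz, and $x\cdot\nabla U(x)\ge a_0|x|^2-b_0$ for some $a_0>0$ and $b_0\ge0$.

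Fix temperatures $0<\tau_1<\tau_2$ with $\tau_1\le1$. Put $\tau_\delta=1/\tau_1-1/\tau_2$ and $T=\mathrm{diag}(\tau_1I_d,\tau_2I_d)$. For $z=(x,y)\in\mathbb R^{2d}$ write
$$
\bar z=(y,x),\qquad \langle z\rangle=(1+|z|^2)^{1/2},\qquad b(z)=-(\nabla U(x),\nabla U(y)).
$$
The pair of Langevin diffusions
$$
dX_t=b(X_t)\,dt+\sqrt{2T}\,d\mathbf W_t\tag{2}
$$
is reversible for $\pi=\pi_1\otimes\pi_2$, where $\pi_i\propto e^{-U/\tau_i}$. The replica exchange diffusion also jumps from $z$ to $\bar z$ at rate $r(1\wedge S(z))$, where
$$
S(z)=\pi(\bar z)/\pi(z)=e^{\tau_\delta(U(x)-U(y))}.
$$

We measure errors by
$$
\mathcal D(\mu,\nu)=\int\langle z\rangle^2\,d|\mu-\nu|=\sup_{|f|\le\langle\cdot\rangle^2}|\mu(f)-\nu(f)|.
$$
This dominates total variation. A coupling that leaves the common mass in place also gives $\mathcal W_1\le\mathcal D$ and $\mathcal W_2^2\le2\mathcal D$.

Constants $c,C,c_0,C_0,\dots$ are positive and depend only on $d,L,a_0,b_0,\tau_2$ and a bound on the second moment of the initial law. **They never depend on $\tau_1$, $r$, $\eta$ or $k$.**

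## 3 Replica Exchange Stochastic Gradient Langevin Dynamics

### 3.1 The algorithm

Let $q=r\eta\in(0,1]$. From the state $Z_k\sim\mu_k$, the sampling step computes
$$
Y_k=Z_k+\eta b(Z_k)-\eta\phi_k+\sqrt{2\eta T}\,\xi_k.
$$
The swapping step sets $Z_{k+1}=\bar Y_k$ with probability $q(1\wedge\tilde S_k)$, where $\tilde S_k\ge0$ estimates $S(Y_k)$. Otherwise $Z_{k+1}=Y_k$.

Let $\mathcal F_k\subset\mathcal G_k\subset\mathcal F_{k+1}$ be the information available before and after the sampling step. The vector $\xi_k$ is standard Gaussian and independent of $(\mathcal F_k,\phi_k)$. Given $\mathcal G_k$, the swap has probability $qA_k$, where
$$
A_k=\mathbb E[1\wedge\tilde S_k\mid\mathcal G_k].
$$
The process need not be Markov.

**Assumption 2 (Gradient noise).** Almost surely, $|\mathbb E[\phi_k\mid\mathcal F_k]|\le\kappa\langle Z_k\rangle$ and $\mathbb E[|\phi_k|^2\mid\mathcal F_k]\le\sigma^2\langle Z_k\rangle^2$.

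Unbiased mini-batch gradients have $\kappa=0$.

### 3.2 The bias of a swap

Many acceptance rules preserve $\pi$, and we may compare $A_k$ with any suitable one.

**Definition.** A *reference rule with parameter $\alpha\in(0,1]$* is a locally Lipschitz function $a$ with $0\le a\le2\wedge q^{-1}$ such that
$$
\pi(z)a(z)=\pi(\bar z)a(\bar z),\qquad
\alpha\le a(z)+a(\bar z)\le\frac{2-\alpha}{q},\qquad
|\nabla a(z)|\le\frac{\langle z\rangle}{\alpha\tau_1}\ \text{ a.e.}\tag{3}
$$

The first condition is detailed balance. The second says that swaps are neither impossible nor certain in both directions. Since $|\nabla\log S|\le C\langle z\rangle/\tau_1$, the logistic rule $S/(1+S)$ qualifies with $\alpha=c$ for every $q\le1$. The Metropolis rule $1\wedge S$ qualifies with $\alpha=c(1-q)$ for $q<1$. Section 5.1 shows that the corrected rule of Deng et al. (2020) qualifies for every $q\le1$.

For $k\ge2$, define the swap bias
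$$
\varepsilon_k=\max_{k/2\le i<k}\big\|\langle Y_i\rangle^{-4}\big(A_i-a(Y_i)\big)\big\|_{L^2}.
$$
For the Metropolis reference, Jensen's inequality gives $\varepsilon_k\le\max_i\|\psi_i\|_{L^2}$, where $\psi_i=\tilde S_i-S(Y_i)$. With a better reference, $\varepsilon_k$ can vanish while $\psi_i$ stays large.

## 4 Convergence Analysis

Fix a reference rule $a$. Let $R$ be the transition kernel of the algorithm with exact gradients and swap probability $qa(Y_k)$. We compare reSGLD with this discrete chain, since an attempt probability of order one is not an infinitesimal jump rate. For a sufficiently small constant $c_0$, set
$$
\lambda=c_0\,\alpha^3(1\wedge r)\,\tau_1^{1+d/2}.
$$

The main step is a smoothing estimate that is uniform in $r$ (Lemma 4). It shows that one wrong swap, made a time $t$ ago, changes the current law by $O((1+1/t)/r)$. This cancels the $r$ attempts made per unit time and leads to the following bound.

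**Lemma 1 (Discretization error).** *Let Assumptions 1 and 2 hold, with $\eta\le c_0$ and $\kappa+\sigma^2\eta\le c_0$. For integers $1\le N\le k/2$,*
$$
\mathcal D(\mu_k,\mu_{k-N}R^N)+\mathcal D(\pi R^N,\pi)\le Ce^{-cN\eta}+C\,\frac{N\eta+\log(1/\eta)}{(\alpha\tau_1)^6}\big(\eta+\sigma^2\eta+\kappa+\varepsilon_k\big).
$$

Next we quantify the acceleration. The only functional inequality taken as input is the Poincaré inequality at the high temperature.

**Lemma 2 (Accelerated exponential decay).** *Let Assumption 1 hold and $\eta\le\tau_1\lambda$. For all probability measures $\mu,\nu$ and all $N\ge0$,*
$$
\mathcal D(\mu R^N,\nu R^N)\le Ce^{-2\lambda N\eta}\int\langle z\rangle^2\,d(\mu+\nu).
$$

The two lemmas give the main result.

**Theorem 1 (Convergence of reSGLD).** *Let Assumptions 1 and 2 hold, let $0<r\le1/\eta$, and let $a$ be any reference rule with parameter $\alpha$. Suppose that $\eta\le\tau_1\lambda$ and $\kappa+\sigma^2\eta\le c_0$. Then for every $k\ge2$,*
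$$
\tfrac12\mathcal W_2^2(\mu_k,\pi)\le\mathcal D(\mu_k,\pi)\le Ce^{-\lambda k\eta}+\frac{C\log(1/\eta)}{(\alpha\tau_1)^6\lambda}\big(\eta+\sigma^2\eta+\kappa+\varepsilon_k\big).
$$

For $r\ge1$, neither $\lambda$ nor the constants involve $r$, and no coefficient grows with $k$. The constant $c_{\rm LS}$ is absent from both terms. Unbiased gradient noise contributes $\sigma\sqrt\eta$ to $\mathcal W_2$, in place of $\sigma$ in (1). Under a variance bound alone this order cannot be improved, even for one chain and a Gaussian target (Paulin and Whalley, 2026). In total variation and $\mathcal W_1$, the error is of first order in $\eta$, up to the logarithm.

The theorem is meant for multimodal problems at low temperature. Its constants may be exponential in $d$ and $1/\tau_2$, and for convex energies $\lambda$ can be smaller than $1/c_{\rm LS}$. Assumption 2 is conditional, whereas (1) uses unconditional moments. A systematic gradient bias enters our $\mathcal W_2$ bound as $\sqrt\kappa$, whereas (1) is linear in it on a fixed time interval.

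## 5 Applications

### 5.1 The adaptive algorithm and its correction factor

In the model of Deng et al. (2020), the two energy estimates have independent $\mathcal N(0,\sigma_e^2)$ errors, with $\sigma_e>0$. Their algorithm uses
$$
\log\tilde S_k=\log S(Y_k)+s\chi_k-\tau_\delta^2\hat\sigma_k^2/F,\qquad s=\sqrt2\,\tau_\delta\sigma_e.
$$
Here $\chi_k$ is standard normal and independent of $\mathcal G_k$, the variance estimate $\hat\sigma_k^2$ is $\mathcal G_k$-measurable, and $F\in[1,\infty]$ is the correction factor. We take as reference the penalty rule of Ceperley and Dewing (1999):
$$
a=g(\log S),\qquad g(t)=\mathbb E\big[1\wedge e^{t+s\chi-s^2/2}\big].
$$

**Corollary 1.** *For every $q\le1$, this is a reference rule with $\alpha=c\min\{g(0),1-g(0)\}$, and*
$$
\varepsilon_k\le\max_{k/2\le i<k}\big\|1\wedge\tau_\delta^2|\sigma_e^2-\hat\sigma_i^2/F|\big\|_{L^2}.
$$
*Suppose further that Assumptions 1 and 2 hold with $\kappa=0$, and that $\hat\sigma_k^2\to\sigma_e^2$ in probability. Then for all small $\eta$ and all $1\le r\le1/\eta$,*
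$$
c'\Big(1-\frac1F\Big)-C'\eta\;\le\;\limsup_{k\to\infty}\mathcal D(\mu_k,\pi)\;\le\;C'\log(1/\eta)\Big(\eta+1-\frac1F\Big).
$$
*The constants $c',C'>0$ do not depend on $r$, $\eta$ or $F$.*

The running average of unbiased sample variances is consistent by the law of large numbers. Thus the adaptive algorithm with $F=1$, attempting a swap at every iteration, has asymptotic error $O(\eta\log(1/\eta))$ at a fixed noise level. The lower bound holds for every admissible energy, so the linear dependence of $\mathcal D$ on the swap bias in Theorem 1 is optimal. Large energy noise remains costly, because $g(0)$ decays exponentially in $s^2$.

### 5.2 Uncorrected swaps with non-Gaussian noise

Let $\tilde D$ be a random $C^1$ function with mean $U(x)-U(y)$, such that $\tilde D(\bar z)$ has the same law as $-\tilde D(z)$. A difference of mini-batch energies has this symmetry. Assume that, for some $p\in(1,2]$,
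$$
\mathbb E|\nabla\tilde D(z)|\le\sigma_e\langle z\rangle,\qquad
\mathbb E|\tilde D(z)-\mathbb E\tilde D(z)|^p\le\sigma_e^p\langle z\rangle^{2p}.
$$

**Corollary 2.** *Let $q\le1/2$, and let $\log\tilde S_k$ be $\tau_\delta$ times the average of $n$ fresh independent copies of $\tilde D$, evaluated at $Y_k$. Then there is a reference rule with $\alpha=c/(1+\sigma_e)$ and $\varepsilon_k\le C(\sigma_e/\tau_1)^pn^{1-p}$.*

For $p=2$ the bias is of order $1/n$. This cancellation is related to the one found by Nicholls et al. (2012) for noisy Metropolis chains.

For example, take $p=2$, $\kappa=0$, $r=1$ and $n=\lceil1/\eta\rceil$, and evaluate energies only when a swap is attempted. At fixed noise levels, Theorem 1 then gives $\mathcal D\le\epsilon$ after an expected $\tilde{\mathcal O}(\tau_1^{-d-10}/\epsilon)$ stochastic evaluations.

### 5.3 Swaps that are certain

The upper bound on $a(z)+a(\bar z)$ in (3) excludes the noiseless Metropolis reference at $q=1$. The theorem would be false for that reference.

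**Proposition 1.** *Let $U(x)=\frac12(|x|-1)_+^2$, $q=1$ and $\phi_k=0$. There are acceptance probabilities with $|A_k-1\wedge S(Y_k)|\le\sqrt\eta$ for which*
$$
\liminf_{\eta\to0}\ \limsup_{k\to\infty}\ \mathcal D(\mu_k,\pi)>0.
$$

## 6 Conclusion and Future Work

We have shown that reSGLD can attempt swaps at every iteration without multiplying the bias of an individual swap by the number of attempts. The guarantee holds for all times, covers adaptive corrections, and is polynomial in the inverse low temperature.

We have not optimized the powers of $\tau_1$ and $\alpha$, and we do not know whether the logarithm is necessary. Longer temperature ladders and Hamiltonian dynamics are natural next cases.

# Supplementary Material

Section A proves Theorem 1, and Section B proves the results of Section 5.

## A Convergence Analysis

### A.1 Background

Write $\zeta=\kappa+\sigma^2\eta$, $\delta f(z)=f(\bar z)-f(z)$ and $\Phi(z)=z+\eta b(z)$. Define the Markov operators
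$$
Hf(z)=\mathbb Ef\big(z+\sqrt{2\eta T}\xi\big),\qquad \widehat Pf=(Hf)\circ\Phi,\qquad Wf=f+qa\,\delta f.
$$
Let $P_t$ be the semigroup of (2), with generator $\mathcal L$, and put $P=P_\eta$. Then $R=\widehat PW$. We also use $Q=PW$. By detailed balance, $W$ and $Q$ preserve $\pi$. The swap preserves $\langle z\rangle$ and commutes with $\Phi$.

Normalize $\min U=0$. By Assumption 1, a minimizer $x_*$ satisfies $|x_*|^2\le b_0/a_0$. Hence $|b(z)|\le C\langle z\rangle$ and
$$
c|x|^2-C\le U(x)\le\tfrac L2|x-x_*|^2.
$$
It follows that $c\tau_1^{d/2}\le\int e^{-U/\tau_1}\le\int e^{-U/\tau_2}\le C$, and so
$$
\pi_1\le C\tau_1^{-d/2}\pi_2,\qquad \pi(z)\ge ce^{-C\langle z\rangle^2/\tau_1}.\tag{4}
$$

**Lemma 3 (Moments).** *If $\eta,\zeta\le2c_0$, then for $p=2$,*
$$
\mathbb E[\langle Z_{k+1}\rangle^p\mid\mathcal F_k]\le(1-c_1\eta)\langle Z_k\rangle^p+C\eta.
$$
*If also $\eta|\phi_k|\le\langle Z_k\rangle$ almost surely, this holds for all $2\le p\le16$. The same bounds hold for $R$ and $Q$, and $\pi(\langle z\rangle^{16})\le C$.*

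**Proof.** Put $z=Z_k$ and $D=Y_k-z$, and expand $\langle z+D\rangle^p$ at $z$. By dissipativity, the linear term has conditional mean at most
$$
p\eta\langle z\rangle^{p-2}(2b_0-a_0|z|^2)+p\eta\kappa\langle z\rangle^p.
$$
The remainder is at most $C(\langle z\rangle^{p-2}|D|^2+|D|^p)$. In both cases of the lemma, $|\eta\phi_k|^p\le\langle z\rangle^{p-2}|\eta\phi_k|^2$. The remainder therefore has mean at most $C\eta(\eta+\zeta)\langle z\rangle^p+C\eta\langle z\rangle^{p-2}$. Taking $c_0$ small and absorbing the lower power proves the bound, which includes the case of $R$. For $Q$ and $\pi$, use $\mathcal L\langle z\rangle^p\le-c\langle z\rangle^p+C$. ∎

We need two standard one-step estimates. For the diffusion started at $z$, each fixed $p$, and $t\le1$,
$$
\|X_t-z\|_{L^p}\le C\sqrt t\,\langle z\rangle.\tag{5}
$$
Girsanov's theorem then gives
$$
\mathrm{KL}\big(P(z,\cdot)\,\|\,\widehat P(z,\cdot)\big)\le\frac1{4\tau_1}\int_0^\eta\mathbb E|b(X_t)-b(z)|^2dt\le\frac{C\eta^2\langle z\rangle^2}{\tau_1}.\tag{6}
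$$

### A.2 Overview of the analysis

We first bound two derivatives and the swap difference of the backward iterates of $R$. The proof uses the representation of Dupuis et al. (2012), in which temperatures are exchanged instead of positions, and the classical device of freezing coefficients from Schauder theory. With the swap probabilities frozen, the displacement is a mixture of non-degenerate Gaussians, however often the temperatures change.

A telescoping sum in the manner of Talay and Tubaro (1990) then gives Lemma 1. For Lemma 2, we prove an $L^2(\pi)$ estimate for $Q$, turn it into a pointwise estimate for $R$, and apply the argument of Hairer and Mattingly (2011).

### A.3 Analysis of discretization error

Fix a measurable $f$ with $|f|\le\langle\cdot\rangle^2$. Put $u_j=R^jf$ and, for $j\ge1$, $v_j=HWu_{j-1}$. The functions $v_j$ are smooth, and
$$
u_j=v_j\circ\Phi,\qquad v_{j+1}=HW(v_j\circ\Phi).
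$$
By Lemma 3, $|u_j|+|Wu_j|+|v_j|\le C\langle z\rangle^2$ for all $j$.

**Lemma 4 (Smoothing, uniformly in the intensity).** *Let $\eta\le c_0$. There is $K=C(\alpha\tau_1)^{-5}\ge1$ such that, for all $j\ge1$,*
$$
|\nabla v_j(z)|+|\nabla^2v_j(z)|+r|\delta v_j(z)|\le B_j\langle z\rangle^4,\qquad B_j=K\Big(1+\frac1{j\eta}\Big).
$$

**Proof.** Given a point $z_0$, write $\omega(z)=1+|z-z_0|$. Let $\mathcal N$ be convolution with a centered Gaussian whose covariance lies between $2\tau_1tI$ and $2\tau_2tI$, where $t\le1$. Differentiating the kernel gives, for $\beta=1,2$,
$$
\begin{aligned}
|g|\le\omega^5\quad&\Longrightarrow\quad|\nabla^\beta\mathcal Ng(z_0)|\le C\tau_1^{-1}t^{-\beta/2},\\
|g-g(z_0)|\le|z-z_0|\,\omega^5\quad&\Longrightarrow\quad|\nabla^\beta\mathcal Ng(z_0)|\le C\tau_1^{-1}t^{(1-\beta)/2}.
\end{aligned}\tag{7}
$$

*Step 1: weighted norms.* Put $\Gamma=1/(\alpha\tau_1)$. Let $\theta\in(0,1]$ be chosen at the end; no constant below depends on it. Define $\ell_j(z)=\min\{\sqrt{j\eta},\ \theta/\langle z\rangle\}$ and
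$$
M_1=\sup_{j\ge1,\,z}\frac{\ell_j|\nabla v_j|+\ell_j^2|\nabla^2v_j|}{\langle z\rangle^2},\qquad
M_2=\sup_{j\ge1,\,z}\frac{\ell_j^2\,r|\delta v_j|}{\langle z\rangle^2},\qquad M=M_1+M_2.
$$
The first line of (7), with $t=\eta$, gives $|\nabla^\beta v_j|\le C\tau_1^{-1}\eta^{-\beta/2}\langle z\rangle^2$. Also $r|\delta v_j|\le C\eta^{-1}\langle z\rangle^2$. Thus $M<\infty$. Moreover, points with $\ell_j(z)^2<4\eta$ contribute at most $C/\tau_1$ to $M_1$ and at most $C$ to $M_2$.

Now fix $(j,z_0)$ with $\ell:=\ell_j(z_0)\ge2\sqrt\eta$. Put $V_0=\langle z_0\rangle^2$ and $m=\lfloor\ell^2/(2\eta)\rfloor$. Then
$$
\ell^2/4\le m\eta\le\ell^2/2,\qquad m\le j/2,\qquad \langle z_0\rangle\le\theta/\ell,\qquad \ell\le\theta.
$$
Suppose that $j-m\le i\le j$ and $\langle z'\rangle\le C\langle z_0\rangle\omega(z)$. Then $1/\ell_i(z')\le C\omega(z)/\ell$, and hence
$$
|\nabla^\beta v_i(z')|\le CM_1V_0\ell^{-\beta}\omega(z)^4,\qquad
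r|\delta v_i(z')|\le CM_2V_0\ell^{-2}\omega(z)^4.\tag{8}
$$
This applies on the segments $[z_0,z]$ and $[z,\Phi(z)]$ and on their swapped images.

*Step 2: freezing.* Represent a function $g$ by the pair $g^+(z)=g(z)$, $g^-(z)=g(\bar z)$. On pairs, $H$ convolves the two components with Gaussians whose temperatures are interchanged, and
$$
(Wg)^\pm=g^\pm+qa^\pm(g^\mp-g^\pm).
$$
These formulas make sense for arbitrary pairs. Let $W_0$ be the constant stochastic $2\times2$ matrix obtained by replacing $a^\pm$ with $a^\pm(z_0)$. Then
$$
v_{i+1}=HW_0v_i+HE_i,\qquad E_i=(W-W_0)(v_i\circ\Phi)+W_0(v_i\circ\Phi-v_i).\tag{9}
$$

The first part of $E_i$ vanishes at $z_0$. By (3), (8) and $q=r\eta$, it is bounded by
$$
q\,\Gamma\langle z_0\rangle\,\omega\,|z-z_0|\,|\delta v_i(\Phi(z))|\le C\eta\,\Gamma\theta MV_0\ell^{-3}|z-z_0|\,\omega^5.
$$
For the second part, $D_i=v_i\circ\Phi-v_i$ is locally Lipschitz, and almost everywhere
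$$
\nabla D_i=(\nabla v_i)\circ\Phi-\nabla v_i+\eta(\nabla b)^{\mathsf T}(\nabla v_i)\circ\Phi.
$$
By (8), both components therefore satisfy
$$
|D_i(z_0)|\le C\eta MV_0\langle z_0\rangle\ell^{-1},\qquad
|\nabla D_i|\le C\eta MV_0\big(\langle z_0\rangle\ell^{-2}+\ell^{-1}\big)\omega^5.
$$
Using $\langle z_0\rangle\le\theta/\ell$, $\ell^2\le\theta$ and $\Gamma\ge1$, we conclude that
$$
|E_i(z_0)|\le C\eta\,\Gamma\theta MV_0\ell^{-2},\qquad
|E_i(z)-E_i(z_0)|\le C\eta\,\Gamma\theta MV_0\ell^{-3}|z-z_0|\,\omega^5.\tag{10}
$$

*Step 3: derivatives.* Iterating (9) gives
$$
v_j=(HW_0)^mv_{j-m}+\sum_{l=1}^m(HW_0)^{l-1}HE_{j-l}.
$$
Each component of $(HW_0)^{l-1}Hg$ is a convex combination, with constant weights, of Gaussian convolutions of $g^+$ and $g^-$. All the covariances lie between $2\tau_1l\eta I$ and $2\tau_2l\eta I$, whatever the value of $q$. Thus (7) and (10) yield
$$
\begin{aligned}
|\nabla^\beta v_j(z_0)|&\le\frac{CV_0}{\tau_1}\Big((m\eta)^{-\beta/2}+\Gamma\theta M\ell^{-3}\sum_{l=1}^m\eta(l\eta)^{(1-\beta)/2}\Big)\\
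&\le\frac{CV_0}{\tau_1\ell^\beta}(1+\Gamma\theta M).
\end{aligned}
$$
Taking the supremum, and including the points treated in Step 1, we get
$$
M_1\le C\tau_1^{-1}(1+\Gamma\theta M).\tag{11}
$$

*Step 4: the swap difference.* The matrix $W_0$ multiplies the difference of the two components by $1-q(a(z_0)+a(\bar z_0))$. By (3), this number has modulus at most $1-q\alpha$.

Since the Gaussians are centered, Taylor's formula and (8) give
$$
|(HW_0v_i-W_0v_i)(z_0)|\le C\eta M_1V_0\ell^{-2}.
$$
By (10) and $\sqrt\eta\le\ell$, we also have $|HE_i(z_0)|\le C\eta\,\Gamma\theta MV_0\ell^{-2}$. Hence (9) implies
$$
|\delta v_{i+1}(z_0)|\le(1-q\alpha)|\delta v_i(z_0)|+C\eta V_0\ell^{-2}(M_1+\Gamma\theta M).
$$
Iterate this $m$ times and multiply by $r$. We have
$$
r(1-q\alpha)^m\le re^{-r\alpha\ell^2/4}\le\frac4{\alpha\ell^2},\qquad
r\eta\sum_{l\ge0}(1-q\alpha)^l=\frac1\alpha.
$$
Both bounds are free of $r$, and they give
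$$
M_2\le C\alpha^{-1}(1+M_1+\Gamma\theta M).\tag{12}
$$

*Step 5: closing the estimate.* By (11) and (12), $M\le C_0\Gamma(1+\Gamma\theta M)$ for some $C_0\ge1$. Choose $\theta=1/(2C_0\Gamma^2)$. Since $M$ is finite, $M\le2C_0\Gamma$. The lemma follows from
$$
\ell_j(z)^{-1}\le\ell_j(z)^{-2}\le(j\eta)^{-1}+\theta^{-2}\langle z\rangle^2.\qquad∎
$$

**Proof of Lemma 1.** We will use
$$
\sum_{j=1}^N\eta B_j\le CK\big(N\eta+\log(1/\eta)\big).\tag{13}
$$

*Estimate of the Euler step.* Since $P$ and $W$ preserve $\pi$,
$$
\pi(u_N)-\pi(f)=\sum_{j=0}^{N-1}\pi\big((\widehat P-P)Wu_j\big).\tag{14}
$$
For probability densities $\rho,\rho'$, Cauchy–Schwarz and $\int(\sqrt\rho-\sqrt{\rho'})^2\le\mathrm{KL}(\rho\|\rho')$ give
$$
\Big|\int w(\rho-\rho')\Big|^2\le2\,\mathrm{KL}(\rho\|\rho')\int w^2(\rho+\rho').
$$
Together with (6) and Lemma 3, this shows that
$$
|w|\le\langle\cdot\rangle^5\quad\Longrightarrow\quad\big|\pi((\widehat P-P)w)\big|\le C\eta\tau_1^{-1/2}.\tag{15}
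$$
This bounds the term $j=0$ of (14). For $j\ge1$, Lemma 4 gives
$$
|Wu_j-v_j|=|v_j\circ\Phi-v_j+qa\,(\delta v_j)\circ\Phi|\le C\eta B_j\langle z\rangle^5.
$$
By (15), replacing $Wu_j$ with $v_j$ in (14) costs at most $C\eta^2B_j\tau_1^{-1/2}$.

To treat $v_j$, run (2) from $X_0\sim\pi$ and put $D=\int_0^\eta(b(X_t)-b(X_0))\,dt$. Then $X_\eta-D$ has law $\pi\widehat P$. By (5), given $X_0$, each fixed $L^p$ norm of $D$ is at most $C\eta^{3/2}\langle X_0\rangle$. The Hessian bound in Lemma 4 and Hölder's inequality give
$$
\big|\mathbb E[v_j(X_\eta)-v_j(X_\eta-D)-\nabla v_j(X_0)\cdot D]\big|\le CB_j\eta^2.
$$
By reversibility the pair $(X_0,X_t)$ is exchangeable, so
$$
\mathbb E\big[\nabla v_j(X_0)\cdot(b(X_t)-b(X_0))\big]
=-\tfrac12\mathbb E\big[(\nabla v_j(X_t)-\nabla v_j(X_0))\cdot(b(X_t)-b(X_0))\big].
$$
The right side is at most $CB_jt$ in modulus. Hence $|\pi((\widehat P-P)v_j)|\le CB_j\eta^2$. Summing with (13), we obtain
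$$
\mathcal D(\pi R^N,\pi)\le CK\tau_1^{-1/2}\big(N\eta+\log(1/\eta)\big)\,\eta.\tag{16}
$$

*Truncation.* Assumption 2 provides only second moments, so we first pass to an auxiliary process. Put $k_0=k-2N$ and $\varrho=e^{c_1N\eta/16}$. For $i\ge k_0$, let
$$
\Omega_i=\big\{\langle Z_{k_0}\rangle\le\varrho,\ \text{ and }\ \eta|\phi_l|\le\langle Z_l\rangle\text{ for all }k_0\le l<i\big\}.
$$
Start $Z'$ from $Z'_{k_0}=Z_{k_0}1_{\Omega_{k_0}}$. At step $i$ it uses the same $\xi_i$ and the gradient error $\phi_i'=\phi_i1_{\Omega_{i+1}}$. On $\Omega_{i+1}$ it copies the swap decision of $Z$. Elsewhere it swaps with probability $qa(Y_i')$, using an independent uniform variable that we add to $\mathcal F_{i+1}$.

Thus $Z_i'=Z_i$ on $\Omega_i$, and $\eta|\phi_i'|\le\langle Z_i'\rangle$ always. Moreover,
$$
A_i'-a(Y_i')=(A_i-a(Y_i))1_{\Omega_{i+1}}.
$$
Since $\mathbb E[|\phi_i|1_{\{\eta|\phi_i|>\langle Z_i\rangle\}}\mid\mathcal F_i]\le\eta\sigma^2\langle Z_i\rangle$, the process $Z'$ satisfies Assumption 2 with $\zeta$ in place of $\kappa$. Lemma 3 and the choice of $\varrho$ give
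$$
\mathbb E\langle Z_i'\rangle^{16}+\mathbb E\langle Y_i'\rangle^{16}\le C\qquad\text{for }i\ge k-N.\tag{17}
$$

Let $\mu_l'$ be the law of $Z_l'$. For $l\in\{k-N,k\}$,
$$
\mathcal D(\mu_l,\mu_l')\le\mathbb E\big[\langle Z_l\rangle^2+\langle Z_l'\rangle^2;\ \Omega_l^c\big].
$$
Split $\Omega_l^c$ according to the first failure and apply Lemma 3 conditionally, recalling that $\sup_i\mathbb E\langle Z_i\rangle^2\le C$. The event $\Omega_{k_0}^c$ contributes at most $Ce^{-c_1N\eta}+C\varrho^{-2}$. On $\Omega_i\setminus\Omega_{i+1}$ we have $1\le\langle Z_i\rangle<\eta|\phi_i|$, and so
$$
\langle Z_{i+1}\rangle+\langle Z_{i+1}'\rangle\le C\eta|\phi_i|(1+|\xi_i|).
$$
This event therefore contributes at most $C\eta^2\sigma^2$. Summing over at most $2N$ indices gives
$$
\mathcal D(\mu_l,\mu_l')\le Ce^{-cN\eta}+CN\eta^2\sigma^2.\tag{18}
$$
The same bound holds for $\mathcal D(\mu_{k-N}R^N,\mu'_{k-N}R^N)$, because $|u_N|\le C\langle z\rangle^2$.

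*Estimate of the stochastic gradients and swaps.* For $k-N\le i<k$, put $j=k-1-i$. Average first over the swap decision, and then over $\xi_i$ in the term $Wu_j(Y_i')$. This gives
$$
\begin{aligned}
\mathbb E[u_j(Z_{i+1}')-u_{j+1}(Z_i')]
={}&\mathbb E\big[v_{j+1}(\Phi(Z_i')-\eta\phi_i')-v_{j+1}(\Phi(Z_i'))\big]\\
&+\mathbb E\big[(A_i'-a(Y_i'))\,q\,\delta u_j(Y_i')\big].
\end{aligned}
$$
Expand the first term to second order. Since $\eta|\phi_i'|\le\langle Z_i'\rangle$, Lemma 4 and (17) bound its modulus by
$$
CB_{j+1}\,\mathbb E\Big[\langle Z_i'\rangle^4\big(\eta|\mathbb E[\phi_i'\mid\mathcal F_i]|+\eta^2|\phi_i'|^2\big)\Big]\le C\eta B_{j+1}\zeta.
$$
For the second term we have
$$
q|\delta u_j|\le C\eta B_{j+1}\langle z\rangle^4.
$$
For $j\ge1$ this follows from Lemma 4 and $B_j\le2B_{j+1}$. For $j=0$ it follows from $\eta B_1\ge1$. By Cauchy–Schwarz and (17), the second term has modulus at most $C\eta B_{j+1}\varepsilon_k$.

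The left sides telescope, and (13) yields
$$
\mathcal D(\mu_k',\mu_{k-N}'R^N)\le CK\big(N\eta+\log(1/\eta)\big)(\zeta+\varepsilon_k).
$$
Combining this with (16) and (18) proves the lemma. ∎

### A.4 Exponential decay of the reference chain

**Proof of Lemma 2.** *Step 1: a variance inequality.* This step is an elementary comparison of the kind used for exact tempering chains, for example by Dong and Tong (2020). Put
$$
\mathcal E(f)=\int\nabla f\cdot T\nabla f\,d\pi,\qquad
\mathcal J(f)=\int(\delta f)^2\min\{\pi(z),\pi(\bar z)\}\,dz.
$$
We use the Lyapunov criterion of Bakry et al. (2008). It states that if a Langevin generator $\mathcal A$ satisfies $\mathcal AV\le-cV+C1_B$ for a function $V\ge1$ and a ball $B$, then its Gibbs measure satisfies a Poincaré inequality. The constant is controlled by $c$, $C$, the ball, and the oscillation of the potential on it. Dissipativity gives this condition for $\pi_2$ with $V=1+|y|^2$.

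Consequently, with $h(x)=\int f(x,y)\,\pi_2(dy)$,
$$
I:=\int(f(x,y)-h(x))^2\,d\pi\le C\mathcal E(f).
$$
Next write
$$
h(x)-h(y)=[h(x)-f(x,y)]+[f(x,y)-f(y,x)]+[f(y,x)-h(y)].
$$
Square this and integrate against $\pi_1\otimes\pi_1$. By (4), that density is at most $C\tau_1^{-d/2}\min\{\pi(z),\pi(\bar z)\}$. Thus $\mathrm{Var}_{\pi_1}(h)\le C\tau_1^{-d/2}(I+\mathcal J(f))$. Since $\mathrm{Var}_\pi(f)=I+\mathrm{Var}_{\pi_1}(h)$, we obtain
$$
\gamma\,\mathrm{Var}_\pi(f)\le2\mathcal E(f)+\frac{r\alpha^2}4\mathcal J(f),\qquad
\gamma=c\,\alpha^2(1\wedge r)\tau_1^{d/2}\le1.\tag{19}
$$

*Step 2: decay for $Q$.* Let $\|\cdot\|$ denote the norm of $L^2(\pi)$. For $|f|\le1$, put $g_j=Q^jf-\pi(f)$ and $w_j=Wg_j$, so that $g_j=Pw_{j-1}$. By the spectral theorem, $t\mapsto\mathcal E(P_tw)$ is non-increasing. Hence
$$
\|w_{j-1}\|^2-\|g_j\|^2\ge2\eta\,\mathcal E(g_j).
$$
Also $W(g^2)-(Wg)^2=qa(1-qa)(\delta g)^2$. Integrating and symmetrizing with detailed balance gives
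$$
\|g_j\|^2-\|w_j\|^2=q\int a(z)\Big(1-\frac q2\big(a(z)+a(\bar z)\big)\Big)(\delta g_j)^2\,d\pi\ge\frac{q\alpha^2}4\mathcal J(g_j).
$$
The last step uses (3) and its consequence
$$
\pi(z)a(z)=\big(a(z)+a(\bar z)\big)\frac{\pi(z)\pi(\bar z)}{\pi(z)+\pi(\bar z)}\ge\frac\alpha2\min\{\pi(z),\pi(\bar z)\}.
$$
Adding the two estimates and using (19), we find
$$
\|w_{j-1}\|^2-\|w_j\|^2\ge\eta\gamma\|g_j\|^2\ge\eta\gamma\|w_j\|^2.
$$
Therefore
$$
\|Q^jf-\pi(f)\|^2\le(1+\eta\gamma)^{-(j-1)}\le2e^{-\gamma j\eta/2}.\tag{20}
$$

*Step 3: overlap for $R$.* Put $V=\langle\cdot\rangle^2$. By Lemma 3, there is $C_2\ge1$ such that $R^jV\le V/2+C_2$ whenever $j\eta\ge1/c_1$. Let $\mathcal B=\{V\le16C_2\}$, and let $\mathcal B'$ be its neighborhood of radius one. Set
$$
N_*=\Big\lceil\frac{C_1}{\alpha\tau_1\gamma\eta}\Big\rceil,
$$
where $C_1\ge1\vee c_1^{-1}$ is fixed below.

Let $|f|\le1$ and $z\in\mathcal B$. By Lemma 4, $R^{N_*}f$ is $CK$-Lipschitz on $\mathcal B'$. It therefore stays within $1/6$ of $R^{N_*}f(z)$ on a ball of radius $c/K$ around $z$. By (4), this ball has $\pi$-mass at least
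$$
cK^{-2d}e^{-C/\tau_1}\ge e^{-C/(\alpha\tau_1)}.
$$
Fix $C_1$ so large that the right side of (20), at $j=N_*$, is less than $1/36$ of this mass. The ball then contains a point $z'$ with $|Q^{N_*}f(z')-\pi(f)|\le1/6$.

With $C_1$ fixed, $\lambda N_*\eta\le Cc_0$. The chain rule for relative entropy, (6), Lemma 3 and $\eta\le\tau_1\lambda$ give
$$
\mathrm{KL}\big(Q^{N_*}(z',\cdot)\,\|\,R^{N_*}(z',\cdot)\big)\le CN_*\eta^2/\tau_1\le Cc_0.
$$
For small $c_0$, Pinsker's inequality yields $|R^{N_*}f(z')-Q^{N_*}f(z')|\le1/6$. Altogether,
$$
|R^{N_*}f(z)-\pi(f)|\le\tfrac12\qquad\text{for all }z\in\mathcal B,\ |f|\le1.
$$
So the laws $R^{N_*}(z,\cdot)$ from any two points of $\mathcal B$ can be coupled to agree with probability at least $1/2$.

*Step 4: contraction.* For arbitrary $z,z'$, put
$$
\Sigma=\frac{V(z)+V(z')}{4C_2},\qquad \rho(z,z')=1_{\{z\ne z'\}}(2+\Sigma).
$$
Couple $R^{N_*}(z,\cdot)$ and $R^{N_*}(z',\cdot)$ maximally. If $\Sigma\ge4$, the mean of $\rho$ under this coupling is at most $5/2+\Sigma/2$. If $\Sigma<4$, both points lie in $\mathcal B$, and the mean is at most $3/2+\Sigma/2$. In both cases it is at most $\frac34(2+\Sigma)$.

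Thus $R^{N_*}$ contracts the Lipschitz seminorm associated with $\rho$ by a factor $3/4$. For $|f|\le V$, Lemma 3 bounds this seminorm of $R^if$ by $C$, uniformly in $i$. Hence
$$
|R^Nf(z)-R^Nf(z')|\le C(3/4)^{\lfloor N/N_*\rfloor}\big(V(z)+V(z')\big).
$$
Decrease $c_0$ so that $2\lambda N_*\eta\le\log(4/3)$, and integrate against $\mu\otimes\nu$. ∎

### A.5 Summary: convergence of reSGLD

**Proof of Theorem 1.** Choose
$$
N=\min\Big\{\lfloor k/2\rfloor,\ \Big\lceil\frac{\log(1/\eta)}{\lambda\eta}\Big\rceil\Big\}.
$$
By the triangle inequality,
$$
\mathcal D(\mu_k,\pi)\le\mathcal D(\mu_k,\mu_{k-N}R^N)+\mathcal D(\mu_{k-N}R^N,\pi R^N)+\mathcal D(\pi R^N,\pi).
$$
Lemma 1 bounds the first and third terms. Lemmas 2 and 3 bound the second by $Ce^{-2\lambda N\eta}$. For small $c_0$, this also dominates the exponential term in Lemma 1. Finally,
$$
e^{-2\lambda N\eta}\le Ce^{-\lambda k\eta}+\eta,\qquad
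N\eta+\log(1/\eta)\le C\lambda^{-1}\log(1/\eta).
$$
Substituting these bounds proves the theorem. ∎

## B Proofs for the Applications

**Proof of Corollary 1.** Use $1\wedge e^u=e^{u/2-|u|/2}$ and shift the Gaussian variable by $s/2$. This gives
$$
g(t)=e^{t/2}G(t),\qquad G(t)=e^{-s^2/8}\,\mathbb Ee^{-|t+s\chi|/2}.
$$
The function $G$ is smooth and even, so $g(t)=e^tg(-t)$, which is detailed balance. The function $g$ is increasing and 1-Lipschitz, with values in $(0,1)$. Hence $g(0)\le g(t)+g(-t)\le1+g(0)$, and (3) holds with the stated $\alpha$. Since
$$
A_k=g\big(\log S(Y_k)+\tau_\delta^2(\sigma_e^2-\hat\sigma_k^2/F)\big),
$$
the bound on $\varepsilon_k$ follows. Theorem 1 and bounded convergence give the upper bound on the limit superior.

For the lower bound, constants may depend on $U$, the temperatures and the noise levels. Put $h=\frac{s^2}2(1-1/F)$ and $A=g(\log S+h)$. Then $\mathbb E|A_k-A(Y_k)|\to0$. Choose a smooth nonzero $f_0\ge0$ with compact support in $\{\log S>0\}$, and put $f(z)=f_0(z)-f_0(\bar z)$. As $\delta f=-2f$,
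$$
\mathbb Ef(Z_{k+1})-\mathbb Ef(Z_k)=\mathbb E[f(Y_k)-f(Z_k)]-2q\,\mathbb E[A_kf(Y_k)].
$$
The function $Af$ is compactly supported and has a Lipschitz gradient. Taylor's formula, $\kappa=0$ and Lemma 3 give
$$
\mathbb E[f(Y_k)-f(Z_k)]=\eta\,\mu_k(\mathcal Lf)+O(\eta^2),\qquad
\mathbb E(Af)(Y_k)=\mu_k(Af)+O(\eta).
$$
Since $\pi(\mathcal Lf)=0$ and $q\ge\eta$, it follows that, as $k\to\infty$,
$$
\mathbb Ef(Z_{k+1})-\mathbb Ef(Z_k)=-2q\,\pi(Af)+O\big(q(\mathcal D(\mu_k,\pi)+\eta)\big)+o(1).
$$
The averages over $k$ of the left side tend to zero, because $f$ is bounded. Therefore
$$
|\pi(Af)|\le C'\Big(\limsup_k\mathcal D(\mu_k,\pi)+\eta\Big).\tag{21}
$$

On the other hand, writing $t=\log S(z)$,
$$
\pi(Af)=\int f_0\big(g(t+h)-e^tg(h-t)\big)\,d\pi=\int f_0\,e^{(t+h)/2}\big(G(t+h)-G(|t-h|)\big)\,d\pi.
$$
If $\varphi_s$ denotes the $\mathcal N(0,s^2)$ density, then for $t>0$,
$$
G'(t)=-\tfrac12e^{-s^2/8}\int_0^\infty e^{-u/2}\big(\varphi_s(t-u)-\varphi_s(t+u)\big)\,du<0.
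$$
On the support of $f_0$, $t$ stays in a compact subset of $(0,\infty)$, and $0\le h\le s^2/2$. Hence
$$
G(|t-h|)-G(t+h)\ge G(t\vee h)-G(t+h)\ge c'h.
$$
Thus $|\pi(Af)|\ge c'(1-1/F)$, and (21) completes the proof. ∎

**Proof of Corollary 2.** Put $t=\log S(z)$, and let $\Xi$ be the centered error of its estimate. Then $A_k=A(Y_k)$, where $A(z)=\mathbb E[1\wedge e^{t+\Xi}]$. By the symmetry of $\tilde D$, we have $A(\bar z)=\mathbb E[1\wedge e^{-t-\Xi}]$.

Let $\varsigma(u)=1/(1+e^{-u})$ and $w(u)=1+e^{-|u|}$, so that $1\wedge e^u=\varsigma(u)w(u)$. Define
$$
a(z)=\big(A(z)+A(\bar z)\big)\varsigma(t)=\varsigma(t)\,\mathbb Ew(t+\Xi).
$$
This rule satisfies detailed balance, and $1\le a(z)+a(\bar z)\le2$. Since $|\nabla A|\le\sigma_e\langle z\rangle/\tau_1$, it is a reference rule with $\alpha=c/(1+\sigma_e)$.

Using $\mathbb E\Xi=0$, we can write
$$
A(z)-a(z)=\mathbb E\big[w(t+\Xi)\big(\varsigma(t+\Xi)-\varsigma(t)\big)-w(t)\varsigma'(t)\,\Xi\big].
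$$
The function $w$ is bounded and Lipschitz, and $\varsigma',\varsigma''$ are bounded. The integrand therefore has modulus at most $C\min\{|\Xi|,\Xi^2\}\le C|\Xi|^p$.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iX_i|^p\le2\sum_i\mathbb E|X_i|^p$ for independent centered variables and $1\le p\le2$. It gives
$$
\mathbb E|\Xi|^p\le2(\sigma_e/\tau_1)^pn^{1-p}\langle z\rangle^4,
$$
which proves the bound on $\varepsilon_k$. ∎

**Proof of Proposition 1.** Choose a closed ball $E\subset\{|x|<1,\ |y|<1\}$ that is disjoint from its swapped image $\bar E$. Near both balls, $S=1$. Set $A_k=1-\sqrt\eta$ when $k$ is even and $Y_k\in E$, and $A_k=1\wedge S(Y_k)$ otherwise.

Start this chain from $\pi$ at an even time, and run it for $N=2\lceil\eta^{-1/2}\rceil$ steps. Follow each particle through the swaps. The sum of the lengths of its drift increments has mean $O(N\eta)$, and its martingale part has quadratic variation of mean $O(N\eta)$. By Doob's inequality, its maximal displacement tends to zero in probability as $\eta\to0$. Since $\pi(\partial E)=\pi(\partial\bar E)=0$, the following hold outside an event of probability $o(1)$:

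- A chain started outside $E\cup\bar E$ stays outside.
- A chain that is in $\bar E$ at an even time is there at every later even time.
- A chain started in $E$ ends in $E$ exactly when none of its $N/2$ even-time swaps is rejected.

The final mass of $E$ is therefore $\pi(E)(1-\sqrt\eta)^{N/2}+o(1)$, which tends to $\pi(E)/e$.

Markov kernels contract total variation. Hence, uniformly over even $k$,
$$
\mathcal D(\mu_k,\pi)+\mathcal D(\mu_{k+N},\pi)\ge(1-e^{-1})\,\pi(E)-o(1).
$$
This proves the proposition. ∎
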